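\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\DeclareMathOperator*{\argmin}{argmin}
\newcommand{\X}{\mathcal X}
\newcommand{\R}{\mathbb R}
\newcommand{\eps}{\varepsilon}
\newcommand{\tg}{\tilde\gamma}
\newcommand{\one}{\mathbf 1}

\begin{document}

\title{Single-index regression for an extreme value index that may vanish:\\
minimax exponents and a critical dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A single-index model for the extreme value index (EVI) is meant to avoid the
curse of dimensionality. We determine whether it does so when the EVI may vanish
or change sign, and the location and scale of the tail are unknown $s$-H\"older
functions of $p$ covariates. We assume a generalized Pareto tail with remainder
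exponent $\beta$, a positive $s$-H\"older design density, a link of smoothness
$m\ge 2s$, and an EVI that is not too negative. (For $\beta=1$, any compact
interval in $(-1/4,\infty)$ containing zero is an admissible range in every
dimension.) Put $A=2+1/\beta+1/m$. Up to logarithmic factors, the minimax $L_2$
rate is $n^{-1/A}$ if the range of the EVI is positive, and
$\max\{n^{-1/A},n^{-4s/(2sA+p)}\}$ if it contains zero. In the second case the
curse of dimensionality therefore returns exactly when $p>2sA$. For $1<m\le2$,
the second rate is also minimax, up to logarithms, for locating the hyperplane
between bounded and heavy tails when the link is increasing with slope bounded
away from zero. The estimator matches close pairs of observations and combines a
high threshold for one member with a low threshold for the other.
\end{abstract}

{\it Keywords: Curse of dimensionality; Extreme value index; Generalized Pareto
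distribution; Minimax rate; Peak over threshold; Single index model}

{\it MSC codes: 62G32, 62G08, 62C20}

\section{Introduction}

The extreme value index (EVI) $\gamma$ distinguishes short tails ($\gamma<0$),
tails of exponential type ($\gamma=0$) and heavy tails ($\gamma>0$), and it
governs extrapolation beyond the data (de Haan and Ferreira 2006). Without
covariates, the difficulty of estimating it is well understood. If the tail is
generalized Pareto (GP) up to a relative error $O(\tau^\beta)$ at exceedance
probability $\tau$, the optimal rate is $n^{-1/(2+1/\beta)}$ whatever the sign of
$\gamma$ (Hall and Welsh 1984, Drees 1998).

With covariates, local estimators of a real-valued EVI were given by Daouia et
al.\ (2013) and Stupfler (2013). Their rates deteriorate with the number $p$ of
covariates. The usual remedy is a structured model, either parametric (Davison
and Smith 1990, Wang and Tsai 2009) or additive (Chavez-Demoulin and Davison
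2005). The theory of Yoshida (2023) for additive models fixes the sign of the EVI
and takes the log-scale to be additive as well. Chen and Zhou (2026) allow any
sign and many covariates, but their conditional tails are asymptotically
proportional to each other. Ahmad et al.\ (2020) allow a nonparametric location
and scale, with a constant positive EVI.

Our starting point is Yoshida (2022), who proposed the model
$\gamma(x)=g(\theta^\top x)$ for heavy tails. Its distinctive feature is that
only the EVI is structured. The rest of the tail may depend on all $p$
covariates, and Remark~1 of that paper argues that this does no harm. For $k$
exceedances and smoothness $m$, the squared error bound stated there is of order
$k^{-2m/(2m+1)}+(k/n)^{2\beta}$. Balancing the two terms gives the rate
$n^{-1/A}$ with $A=2+1/\beta+1/m$, which does not involve $p$. The paper closes
by asking for the extension to a general EVI, including negative values, where a
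scale function has to be handled too.

We treat this extension and find that the conclusion changes. Let the location,
the scale and the design density be $s$-H\"older, let $m\ge 2s$, and let the EVI
range over a compact interval that is not too far below zero (condition (C4)).
Then, up to logarithmic factors:
\begin{itemize}
\item If the interval excludes zero, the minimax rate is $n^{-1/A}$.
\item If it contains zero, the minimax rate is
$\max\{n^{-1/A},n^{-4s/(2sA+p)}\}$. The dimension-free rate is thus attainable if
and only if $p\le 2sA$. The same formulas hold for $d$ indices with $d/m$ in
place of $1/m$, and in particular for a constant EVI ($d=0$).
\item For $1<m\le2$ and links with slope bounded below, the second rate is
minimax for locating the hyperplane on which the EVI changes sign.
\end{itemize}
The last two statements are the main results. To our knowledge, neither the
lower bounds nor an estimator attaining them was available.

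The reason zero is special is the classical fact that a gamma mixture of
exponential laws is GP (Harris 1968). Near $\gamma=0$, a small unresolved
fluctuation of the scale with variance $\delta$ looks like an increase of the EVI
by $\delta$. Only observations with nearly equal covariates can separate the two.
This resembles variance estimation in regression with an unknown mean. Our lower
bound uses the moment matching of Wang et al.\ (2008) and Shen et al.\ (2020),
and setting $\beta=\infty$ and $p=1$ formally gives the exponent of the latter
paper. Our pair kernel is of the type used for quadratic functionals (Bickel and
Ritov 1988, Laurent 1996, Robins et al.\ 2008).

The additional difficulty here is that close pairs in which both responses are
extreme are too rare. We write $1+\gamma$ as a ratio of two quadratic functionals
of the tail, and estimate both from pairs in which only the \emph{product} of the
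two exceedance probabilities is small. This is the sparse-grid device of Smolyak
(1963), applied to thresholds. It needs a way to compare distant thresholds that
is linear in the data and stable as $\gamma$ passes through zero, which we obtain
by interpolation with exponential polynomials. The thresholds depend on the
covariates, because exceedances of a common threshold concentrate where the tail
is heaviest (Yang 2025). No result of Yoshida (2022) is used in the proofs.

Section 2 describes the model and the estimator. Section 3 states the theorems,
and Section 4 concludes. The Appendix contains a property of exponential
polynomials, the technical lemmas and the proofs of the theorems.

\section{Single Index Model}

\subsection{Model setting}

Let $(X_i,Y_i)$, $i=1,\dots,n$, be independent copies of $(X,Y)$, where
$X\in\X=[-1/2,1/2]^p$ has density $f$. Write $\bar F(y|x)=P(Y>y|X=x)$. Put
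$q_\gamma(t)=(e^{\gamma t}-1)/\gamma$ and $q_0(t)=t$. For a triple of functions
$(\mu,\sigma,\gamma)$ on $\X$,
\[
Q(t|x)=\mu(x)+\sigma(x)q_{\gamma(x)}(t)
\]
is the GP quantile with exceedance probability $e^{-t}$. We assume that, for
constants $\beta>0$ and $M\ge2$,
\begin{equation}\label{hall}
\bigl|e^t\bar F(Q(t|x)\,|\,x)-1\bigr|\le Me^{-\beta t},\qquad t\ge0,\ x\in\X .
\end{equation}
Then $\gamma(x)$ is the conditional EVI. Condition (\ref{hall}) extends the class
of Hall (1982) to real $\gamma$, in the manner of the $\delta$-neighbourhoods of
Falk et al.\ (2011). The remainder need not be continuous in $x$.

For $r>0$, let $k$ be the largest integer smaller than $r$. The H\"older norm
$\|u\|_{(r)}$ is the maximum of the supremum norms of the derivatives of order at
most $k$ and the $(r-k)$-H\"older constants of those of order $k$. Fix $s,m>0$,
$d\in\{0,\dots,p\}$ and a compact interval $I$ with nonempty interior. Let
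$\mathcal T$ be the set of triples with
\[
\|\mu\|_{(s)}\le M,\qquad\|\sigma\|_{(s)}\le M,\qquad\sigma\ge1/M,\qquad
\gamma(x)=g(\theta^\top x),
\]
where $\theta$ is a $p\times d$ matrix with orthonormal columns and
$g:[-\sqrt p/2,\sqrt p/2]^d\to I$ satisfies $\|g\|_{(m)}\le M$. The single index
model is $d=1$, and $d=0$ means that $\gamma$ is constant. Define
\begin{equation}\label{kappa}
A=2+\frac1\beta+\frac dm,\qquad
\kappa=\begin{cases}
1/A,&0\notin I,\\[2pt]
\min\Bigl\{\dfrac1A,\dfrac{4s}{2sA+p}\Bigr\},&0\in I,
\end{cases}
\qquad\gamma_-=\max\{0,-\min I\}.
\end{equation}

\noindent{\bf Remark 1.}
A Pareto-type tail $\ell_0(x)y^{-1/\gamma(x)}\{1+O(y^{-\beta(x)})\}$, as in
Yoshida (2022), satisfies (\ref{hall}) with $\mu=\ell_0^\gamma$,
$\sigma=\gamma\ell_0^\gamma$ and $\beta=\inf_x\gamma(x)\beta(x)$. Generalized
extreme value regression and regression with logistic errors satisfy it with
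$\beta=1$. Gaussian errors do not satisfy it.

\subsection{Estimation procedure}

A GP survival function $\bar H$ satisfies the von Mises identity
$\bar H\bar H''=(1+\gamma)(\bar H')^2$, whatever its location and scale. Both
sides are quadratic in $\bar H$, so they can be estimated from pairs of
observations with nearly the same covariate. The estimator below does this in
four steps. Its tuning parameters $\eps,h,h_0,\eta,J,K,t_0$ are given in
Section 2.3. We put
\[
R=(K+1)(K^2+1),\qquad L=t_0+J+R-1,\qquad\eta_t=e^{-\beta t}+\eta .
\]

\paragraph{Step 1: thresholds.}
This step uses the first half of the sample. Partition $\X$ into cubes $B$ of
side $h_0$. For a function $u$, let $\hat p_B(u)$ be the proportion of
observations with $Y_i>u(X_i)$ among those with $X_i\in B$. In a fixed sequence
that is dense in $\mathcal T$ for the supremum norm, take the first triple
$(\tilde\mu,\tilde\sigma,\tg)$ whose quantile function $\tilde Q$ satisfies
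\begin{equation}\label{pilot}
\bigl|e^t\hat p_B(\tilde Q(t|\cdot))-1\bigr|\le3M\eta_t
\qquad\text{for all $B$ and all integers $t\in[t_0,L]$}.
\end{equation}
If there is none, take the first triple of the sequence.

\paragraph{Step 2: transport between thresholds.}
Let $\mathcal V_c$ be the $R$-dimensional space of solutions of
\[
\prod_{k=0}^{K^2}\Bigl(\frac{d}{dt}+kc\Bigr)^{K+1}v=0 .
\]
For $c\ne0$ it is spanned by $t^ie^{-kct}$ with $0\le i\le K$ and
$0\le k\le K^2$. For $c=0$ it consists of the polynomials of degree less than
$R$. For $j=0,\dots,J$, let $v_j(\cdot\,;x,y)\in\mathcal V_{\tg(x)}$ be
determined (Appendix A) by
\[
v_j(t;x,y)=e^t\one\{y>\tilde Q(t|x)\},\qquad t=t_0+j,\dots,t_0+j+R-1 .
\]
Partition $\X$ into cells $\Delta$, which are cubes of side $h$. On a cell, set
$t_*=L$ if $\tg\ge0$ at its centre, and $t_*=t_0$ otherwise. Define
\[
\mathcal Av=\bigl(v,\ v-v',\ v''-2v'+v+\tg(x)(v-v')\bigr)\big|_{t=t_*},\qquad
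\xi_j=\mathcal Av_j,\qquad\zeta_j=\xi_j-\xi_{j-1},
\]
with $\xi_{-1}=0$. The three coordinates of $\zeta_j(x,y)$ are written
$\zeta_{j0},\zeta_{j1},\zeta_{j2}$.

\paragraph{Step 3: numerator and denominator.}
Suppose that $0\in I$. Draw a Poisson number with mean $\nu=n/4$, and keep that
many observations of the second half (all of them if there are too few). Let
$\Pi(x,x')$ be the kernel of the $L_2$ projection $\Pi$ onto functions that are
polynomials of degree less than $s$ on each cell. For a cell containing exactly
two retained observations $(X,Y)$ and $(X',Y')$, and a bounded function $w$, put
\begin{align*}
\Pi_\Delta(w)&=\{w(X)+w(X')\}\Pi(X,X')-\int_\Delta w(x)\Pi(x,X)\Pi(x,X')\,dx,\\
Z_\Delta^{kl}&=\sum_{i+j\le J}\bigl\{\zeta_{ik}(X,Y)\zeta_{jl}(X',Y')
+\zeta_{ik}(X',Y')\zeta_{jl}(X,Y)\bigr\}.
\end{align*}
Summing over these cells, define
\[
\hat N(w)=\nu^{-2}\sum_\Delta\Pi_\Delta(w)(Z_\Delta^{02}-Z_\Delta^{11}),\qquad
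\hat D(w)=\nu^{-2}\sum_\Delta\Pi_\Delta(w)Z_\Delta^{11}.
\]

If $0\notin I$, pairs are not needed. Let $\pi$ be the polynomial ($k=0$)
component of $v_J(\cdot\,;X,Y)$. Then $\hat N(w)$ and $\hat D(w)$ are the
averages over the second half of $w(X)\tg(X)\pi(L)$ and
$w(X)\{\pi(L)-\pi'(L)\}$, respectively.

\paragraph{Step 4: least squares.}
Let $\mathcal G$ be a smallest $\eps$-net, in the supremum norm, within the set
of EVI functions allowed by $\mathcal T$. The estimator is
\begin{equation}\label{est}
\hat\gamma=\argmin_{u\in\mathcal G}\ \{\hat D(u^2)-2\hat N(u)\}.
\end{equation}

\noindent{\bf Remark 2.}
The restriction $i+j\le J$ is the key to the rate. The increment $\zeta_j$ has
size about $e^j$ and mean at most about $e^{-\beta j}$. Summing over
$i,j\le J$, which means using the highest thresholds for both observations, would
give terms of size $e^{2J}$. The restricted sum has size $e^J$ and, up to
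logarithms, the same bias $e^{-\beta J}$.

\subsection{Tuning parameters}

We take
\[
\eps=n^{-\kappa},\qquad J=\lceil\beta^{-1}\log(1/\eps)\rceil,\qquad
h=1/\lceil\max\{n^{1/p},\eps^{-1/(2s)}\}\rceil .
\]
Under condition (C4) below there are $c_0>0$ and $c_1\in(0,\kappa)$ with
\begin{equation}\label{c01}
sc_0-\gamma_-\kappa/\beta>c_1,\qquad1-pc_0-\kappa/\beta>3c_1 .
\end{equation}
Set $h_0=1/\lceil n^{c_0}\rceil$, $\eta=n^{-c_1}$ and $K=\lceil\kappa/c_1\rceil$,
and let $t_0$ be a sufficiently large fixed integer. Then
$e^L\asymp e^J\asymp n^{\kappa/\beta}$, $\eta_L\le2\eta$ and $\eta^K\le\eps$.

\section{Asymptotic Theory}

We use the following conditions.
\begin{enumerate}
\item[(C1)] $f\ge1/M$ and $\|f\|_{(s)}\le M$.
\item[(C2)] Inequality (\ref{hall}) holds for some
$(\mu,\sigma,\gamma)\in\mathcal T$.
\item[(C3)] $m\ge2s$.
\item[(C4)] $\kappa(1+\gamma_-p/s)<\beta$.
\end{enumerate}
Let $\mathcal P$ be the class of laws of $(X,Y)$ satisfying (C1) and (C2). The
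functions $f,\mu,\sigma,g$ and the matrix $\theta$ are all unknown. The
quantities $p,d,s,m,\beta,M,I$ are fixed and known, and constants may depend on
them.

Condition (C3) covers, for instance, a twice differentiable link with Lipschitz
location and scale. It is no restriction when $d=0$. Condition (C4) ensures that
the highest threshold can be located from the data. It always holds if
$I\subset[0,\infty)$, because $\kappa\le1/A<\beta$. If $0\in I$, it holds for
every $p$ and $s$ as soon as
\[
\gamma_-<\min\{\beta/4,\ \beta^2/(2\beta+1)\}.
\]
Indeed, with $r=p/s$ it reads $1+\gamma_-r<\beta\max\{A,A/2+r/4\}$. The second
bound on $\gamma_-$ gives this for $r\le2A$, and the first extends it to $r>2A$.

\begin{theorem}\label{upper}
Under (C3) and (C4), there is a constant $C$ such that the estimator (\ref{est})
satisfies, for all large $n$,
\[
\sup_{P\in\mathcal P}E\int_\X(\hat\gamma-\gamma)^2\le n^{-2\kappa}(\log n)^C .
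\]
\end{theorem}

\begin{theorem}\label{lower}
Under (C3), there is a constant $C$ such that, for all large $n$,
\[
\inf_{\check\gamma}\sup_{P\in\mathcal P}E\int_\X(\check\gamma-\gamma)^2
\ge n^{-2\kappa}(\log n)^{-C},
\]
where the infimum is over all estimators. This remains true if $X$ is known to be
uniform and $\theta$ is known.
\end{theorem}

Under (C3) and (C4), $\kappa$ in (\ref{kappa}) is therefore the minimax exponent.
If $0\in I$, it equals the dimension-free value $1/A$ exactly when $p\le2sA$. As
an example, take $d=1$, $s=1$, $m=2$ and $\beta=1$. For a positive range,
$\kappa=2/7$ in every dimension. For a range in $(-1/4,\infty)$ that contains
zero, $\kappa=2/7$ only up to $p=7$. It falls to $4/27$ at $p=20$ and to $4/57$
at $p=50$.

The loss is not caused by the unknown link or by finite endpoints. It is already
present in the question of whether a tail with constant EVI is heavy.

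\begin{corollary}\label{test}
Let $d=0$ and $I=[0,\gamma_+]$, so that
$1/\kappa=\max\{2+1/\beta,\ 1+1/(2\beta)+p/(4s)\}$. Consider testing $\gamma=0$
against $\gamma\ge\delta_n$ within $\mathcal P$. There is a constant $C$ such
that the smallest possible sum of the two maximal error probabilities tends to
$0$ if $\delta_n\ge n^{-\kappa}(\log n)^C$, and to $1$ if
$\delta_n\le n^{-\kappa}(\log n)^{-C}$.
\end{corollary}

Nor is the loss confined to links that stay close to zero on a large set. Let
$d=1$, $m>1$, and let zero be interior to $I$. Let $\mathcal P_\times$ consist of
the laws in $\mathcal P$ whose link satisfies $g'\ge c_*$ and vanishes at some
$z_0\in[-1/4,1/4]$. Here $c_*>0$ is fixed and so small that $z\mapsto3c_*z$ is an
admissible link. The response is then bounded above where $\theta^\top x<z_0$ and
heavy-tailed where $\theta^\top x>z_0$.

\begin{theorem}\label{cross}
In this setting, suppose that $1<m\le2$ and that (C3) and (C4) hold. There is a
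constant $C$ such that, for all large $n$,
\[
n^{-2\kappa}(\log n)^{-C}\le
\inf_{(\hat\theta,\hat z_0)}\sup_{P\in\mathcal P_\times}
E\bigl\{\|\hat\theta-\theta\|^2+(\hat z_0-z_0)^2\bigr\}
\le n^{-2\kappa}(\log n)^C .
\]
The lower bound holds for $z_0$ alone, even if $\theta$ is known.
\end{theorem}

The index structure remains useful above the critical dimension. The usual
balance of bias and variance for a fully local estimator gives the exponent
$1/(2+1/\beta+p/s)$. When $0\in I$, the ratio of $\kappa$ to this exponent tends
to four as $p\to\infty$.

\section{Conclusion}

Under our conditions, a single index for the EVI alone gives a dimension-free
exponent when the EVI stays away from zero. If zero is a possible value, it does
so only up to the dimension $2s(2+1/\beta+1/m)$. Beyond that, no estimator avoids
the curse of dimensionality without further assumptions, for example on the
scale.

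Several questions remain. We have not determined the logarithmic factors, the
exponent when (C3) or (C4) fails, or the rate in Theorem~\ref{cross} for $m>2$.
Our estimator needs $s$, $m$ and $\beta$, and Steps 1 and 4 are exhaustive
searches. An adaptive and computationally efficient version would be needed for
data analysis.

\subsection*{Appendix A: Exponential polynomials}

Throughout the Appendix, $n$ is large, $C$ and $c$ are positive constants, and
$\Lambda$ denotes a quantity of the form $C(\log n)^C$. All three may change from
line to line, and none depends on $P\in\mathcal P$.

\begin{lemma}\label{interp}
Let $z\in I$ and $i\in\R$. The values of $v\in\mathcal V_z$ at $i,\dots,i+R-1$
can be prescribed arbitrarily and determine $v$. Moreover, for $k<R$ and
$t\in\R$,
\[
|v^{(k)}(t)|\le C(1+|t-i|)^R\max\{1,e^{-K^2z(t-i)}\}\max_{0\le j<R}|v(i+j)| .
\]
\end{lemma}

\begin{proof}
By translation, take $i=0$. Since $v'+kzv=e^{-kzt}(e^{kzt}v)'$, Rolle's theorem
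and induction on the order show that a nonzero solution has fewer than $R$ real
zeros. The linear map from $(v^{(k)}(0))_{k<R}$ to $(v(j))_{j<R}$ is thus
invertible. It is continuous in $z$, also at $z=0$, so its inverse is bounded on
$I$. The vector $(v^{(k)}(t))_{k<R}$ evolves by $e^{tG}$, where the companion
matrix $G$ is bounded and has eigenvalues $-kz$, $0\le k\le K^2$. Write $G$ in
Schur form and expand $e^{tG}$ in its strictly triangular part by Duhamel's
formula. The expansion stops after $R$ terms and gives
$\|e^{tG}\|\le C(1+|t|)^R\max_ke^{-kzt}$.
\end{proof}

\subsection*{Appendix B: Technical lemmas}

Lemmas \ref{lpilot}--\ref{lls} concern the estimator and assume (C1)--(C4). We
often suppress the argument $x$.

\begin{lemma}\label{lpilot}
On an event of probability at least $1-n^{-2}$, determined by the first half of
the sample, the following holds for every $x$. There is a smooth increasing
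function $T$ on $[t_0,L]$ with $\tilde Q(t)=Q(T(t))$. The functions $\phi=t-T$
and $\psi=1/T'-1$ satisfy
\begin{align}
|\phi|+|\psi|+|\psi'|&\le C\eta_t\quad\text{on }[t_0,L],\label{small1}\\
|\phi|+|\psi|+|\psi'|&\le\Lambda\eta\quad\text{on }[t_*,L].\label{small2}
\end{align}
Furthermore, $|\tg-\gamma|\le C\eta$.
\end{lemma}

\begin{proof}
By (\ref{c01}), $nh_0^pe^{-L}\eta^2\ge n^{c_1}$. Apply Bernstein's inequality to
the number of points in each cube, and then, given the covariates, to the numbers
of exceedances of $Q(t|\cdot)$ for $t$ in a grid of mesh $\eta/10$. Together with
(\ref{hall}) and monotonicity in $t$, this shows that, with probability at least
$1-n^{-2}$,
\begin{equation}\label{good}
\bigl|e^t\hat p_B(Q(t|\cdot))-1\bigr|\le2M\eta_t
\qquad\text{for all $B$ and all real $t\in[0,L+1]$}.
\end{equation}
We work on this event. Every triple sufficiently close to the true one then
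satisfies (\ref{pilot}), so the selected triple does.

Fix an integer $t\in[t_0,L]$ and put $\Psi=\tilde Q(t|\cdot)-Q(t|\cdot)$. Each
cube $B$ contains a point $x_B$ at which $\tilde Q(t)$ lies between
$Q(t-8M\eta_t)$ and $Q(t+8M\eta_t)$. Otherwise, by connectedness, $\tilde Q(t)$
would lie above the latter on all of $B$, or below the former on all of $B$. By
(\ref{good}), $e^t\hat p_B(\tilde Q(t|\cdot))$ would then be at most
$e^{-8M\eta_t}(1+2M\eta_t)$ or at least $e^{8M\eta_t}(1-4M\eta_t)$. For large
$t_0$, either bound contradicts (\ref{pilot}). Hence
$|\Psi(x_B)|\le C\eta_te^{\gamma(x_B)t}$.

Now fix $x$, and a block of $k^p$ cubes containing it. If the constant $k$ is
large, Markov's inequality for polynomials shows that the supremum over the block
of a polynomial of degree less than $s$ is at most twice its maximum modulus at
the points $x_B$. On the block, $\gamma t$ and $\tg t$ oscillate by $o(1)$, and
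$|\partial_\gamma^jq_\gamma(t)|\le t^{j+1}\max\{1,e^{\gamma t}\}$. Comparing
$\Psi$ with its Taylor polynomial gives
\[
|\Psi(x)|\le C\eta_te^{\gamma(x)t}
+\Lambda h_0^s\max\{1,e^{\gamma(x)t},e^{\tg(x)t}\}.
\]
The identity $\tilde\sigma e^{\tg t}=\tilde\sigma+\tg(\tilde Q-\tilde\mu)$ gives
$e^{\tg t}\le\Lambda\max\{1,e^{\gamma t}\}+C|\Psi|$. Also
$\Lambda h_0^se^{\gamma_-L}\le\eta$ by (\ref{c01}). Absorbing the term in
$|\Psi|$, we obtain $|\Psi(x)|\le C\eta_te^{\gamma(x)t}$, with $C$ independent of
$t_0$. For large $t_0$ the equation $\tilde Q(t)=Q(T)$ therefore has the solution
\begin{equation}\label{Tform}
T(t)=t+\gamma^{-1}\log(1+\gamma z),\qquad
z=\frac{\tilde Q(t)-Q(t)}{\sigma e^{\gamma t}}
\end{equation}
(read as $t+z$ if $\gamma=0$), and $|\phi(t)|\le C\eta_t$ at the integers. By
monotonicity, $T$ is defined on all of $[t_0,L]$.

Differentiation gives $T'=\tilde\sigma e^{\tg t}/(\sigma e^{\gamma T})$. Hence
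\begin{equation}\label{ode}
T''=T'(\tg-\gamma T'),\qquad\psi'+\tg\psi=\gamma-\tg,\qquad
\psi(t)=\psi(r)+\psi'(r)q_{-\tg}(t-r)
\end{equation}
for all $r,t\in[t_0,L]$. By the mean value theorem, each interval $[j,j+1]$
contains a point where $|\psi|\le C\eta_j$. Inserting such points from $[j,j+1]$
and $[j+2,j+3]$ into the last identity bounds $\psi$ and $\psi'$ by $C\eta_j$ on
$[j,j+3]$. Since $\phi'=\psi/(1+\psi)$, this proves (\ref{small1}). The second
identity in (\ref{ode}) at $t=L$ gives $|\gamma-\tg|\le C\eta$.

If $t_*=L$, (\ref{small2}) follows from (\ref{small1}). If $t_*=t_0$, then
$\tg\le1/L$ on the cell, so $|q_{-\tg}(t-L)|\le eL$. The last identity in
(\ref{ode}) with $r=L$, and integration of $\phi'$ from $L$, give (\ref{small2}).
\end{proof}

In the next three lemmas we condition on a first half in this event. Put
$S(t)=e^{\phi(t)}$. By (\ref{hall}),
\begin{equation}\label{mean}
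e^tP\{Y>\tilde Q(t|x)\,|\,X=x\}=S(t)+O(e^{-\beta t}),\qquad t\in[t_0,L].
\end{equation}

\begin{lemma}\label{lxi}
Let $\alpha(x)=(\alpha_0,\alpha_1,\alpha_2)=\mathcal AS$. Then
\begin{enumerate}
\item[(i)] $\alpha_0\alpha_2=(1+\gamma)\alpha_1^2$ and $1/2\le\alpha_1\le2$, and
$\|\alpha_k\|_{(s)}\le\Lambda$ on each cell;
\item[(ii)] $|\xi_j|\le\Lambda e^j$ and $E(|\xi_j|\mid X=x)\le\Lambda$;
\item[(iii)] $|E(\xi_j\mid X=x)-\alpha(x)|\le\Lambda e^{-\beta j}$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) From $S'=(1-T')S$ and (\ref{ode}),
\[
\alpha=\bigl(S,\ ST',\ (1+\gamma)S(T')^2\bigr)\big|_{t=t_*}.
\]
This gives the identity, and (\ref{small2}) gives the bounds on $\alpha_1$. In
(\ref{Tform}) we have
\[
\sigma z=(\tilde\mu-\mu)e^{-\gamma t}
+\tilde\sigma e^{(\tg-\gamma)t}q_{-\tg}(t)-\sigma q_{-\gamma}(t),\qquad
T'=\frac{\tilde\sigma e^{(\tg-\gamma)t}}{\sigma(1+\gamma z)} .
\]
If $t_*=t_0$, every factor in $\sigma z$ has bounded H\"older norm at $t=t_*$. If
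$t_*=L$, then $\gamma,\tg\ge-2/L$ and $|\tg-\gamma|\le1/L$ on the cell, so every
factor has H\"older norm at most $\Lambda$. In both cases $z=o(1)$ at $t_*$, and
$\gamma^{-1}\log(1+\gamma z)$ is smooth in $(\gamma,z)$ near $I\times\{0\}$. The
H\"older bound follows.

(ii) On each cell $-\tg(t_*-i)\le1$ for all $i\in[t_0,L]$. Lemma~\ref{interp}
therefore gives
\begin{equation}\label{stable}
|\mathcal Av|\le\Lambda\max_{0\le i<R}|v(t_0+j+i)|,\qquad v\in\mathcal V_{\tg}.
\end{equation}
Thus $|\xi_j|\le\Lambda e^j\one\{y>\tilde Q(t_0+j)\}$, and (\ref{mean}) bounds
its mean.

(iii) Truncate the series for $\phi'=\psi/(1+\psi)$ and for the exponential:
\[
\phi_K(t)=\phi(L)+\int_t^L\sum_{k=1}^K(-\psi)^k,\qquad
S_K=\sum_{k=0}^K\frac{\phi_K^k}{k!}.
\]
If $\tg\neq0$, then $\psi$ is a combination of $1$ and $e^{-\tg t}$ by
(\ref{ode}). So $\phi_K$ is a combination of $t$ and $e^{-k\tg t}$,
$0\le k\le K$, and $S_K\in\mathcal V_{\tg}$. If $\tg=0$, then $\psi$ is affine and
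$S_K$ is a polynomial of degree at most $K(K+1)<R$. Again
$S_K\in\mathcal V_{\tg}$.

By (\ref{small1}), $|\phi-\phi_K|\le C\int_t^L\eta_r^{K+1}dr\le C\eta_t^K$. Hence
$|S-S_K|\le C\eta_t^K\le Ce^{-\beta t}$ on $[t_0,L]$, where we used
$\eta^K\le\eps\le Ce^{-\beta L}$. In the same way (\ref{small2}) shows that
$S-S_K$ and its first two derivatives are at most $\Lambda\eta^{K+1}\le\eps$ at
$t_*$. So $|\mathcal AS-\mathcal AS_K|\le C\eps$. By (\ref{mean}), the element
$E(v_j|X=x)-S_K$ of $\mathcal V_{\tg}$ is $O(e^{-\beta j})$ at the $R$
interpolation points. Now (\ref{stable}) proves (iii).
\end{proof}

The Poisson number in Step 3 exceeds the size of the second half with probability
at most $e^{-cn}$. We may therefore treat the retained observations as a Poisson
process. Write $[w]^2=\sum_\Delta h^p\sup_\Delta w^2$.

\begin{lemma}\label{lstat}
There is a function $D$ with $c\le D\le C$ such that, for every bounded $w$,
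\[
\Bigl|E\hat D(w)-\int wD\Bigr|+\Bigl|E\hat N(w)-\int w\gamma D\Bigr|
\le\Lambda\eps\int|w| .
\]
Each of $\hat N(w)$ and $\hat D(w)$ is a sum of independent terms bounded by
$\Lambda\eps^{2+d/m}\|w\|_\infty$, and has variance at most
$\Lambda\eps^{2+d/m}[w]^2$.
\end{lemma}

\begin{proof}
Suppose first that $0\in I$. Put $\bar\zeta_{ik}(x)=f(x)E(\zeta_{ik}|X=x)$ and
\[
\mathcal B(u,v)=u\,\Pi v+v\,\Pi u-\Pi u\,\Pi v=uv-(u-\Pi u)(v-\Pi v).
\]
Since $|\Pi(x,x')|\le Ch^{-p}$, the bilinear map $\mathcal B$ is bounded for the
supremum norm. Let $e_\Delta=\exp(-\nu\int_\Delta f)$, which lies in $[e^{-M},1]$
because $nh^p\le1$. Set the term of a cell to zero unless it holds exactly two
points. Then
\[
\nu^{-2}E\{\Pi_\Delta(w)Z_\Delta^{kl}\}
=e_\Delta\int_\Delta w\sum_{i+j\le J}\mathcal B(\bar\zeta_{ik},\bar\zeta_{jl}).
\]
Lemma~\ref{lxi} gives $|\bar\zeta_{ik}|\le\Lambda e^{-\beta i}$ and
$\sum_{j\le J-i}\bar\zeta_{jl}=f\alpha_l+O(\Lambda e^{-\beta(J-i)})$. Summing
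over $j$ and then over $i$,
\[
\sum_{i+j\le J}\mathcal B(\bar\zeta_{ik},\bar\zeta_{jl})
=\mathcal B(f\alpha_k,f\alpha_l)+O(\Lambda e^{-\beta J})
=f^2\alpha_k\alpha_l+O(\Lambda h^{2s}+\Lambda e^{-\beta J}).
\]
The error is $O(\Lambda\eps)$. By Lemma~\ref{lxi}(i), the first claim holds with
$D=e_\Delta f^2\alpha_1^2$.

Different cells are independent. Since $|Z_\Delta^{kl}|\le\Lambda e^J$, the term
of a cell is at most $\Lambda e^Jn^{-2}h^{-p}\sup_\Delta|w|$ in modulus. By
(\ref{kappa}), $n^{-1}\le\eps^A$ and $n^{-2}\le\eps^{A+p/(2s)}$. Therefore
\[
e^Jn^{-2}h^{-p}\le C\eps^{-1/\beta}\max\{n^{-1},n^{-2}\eps^{-p/(2s)}\}
\le C\eps^{2+d/m}.
\]
By Lemma~\ref{lxi}(ii), the expected modulus of the same term is at most
$\Lambda h^p\sup_\Delta|w|$. The product of these two bounds dominates its second
moment, which proves the variance bound.

Suppose now that $0\notin I$. From
$\sigma e^{\gamma T}=\sigma+\gamma(\tilde Q-\mu)$ we get, for numbers $s_0$ and
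$s_1$ depending on $x$,
\[
S(t)=s_0e^{(1-\tg/\gamma)(t-L)}\{1+s_1e^{-\tg(t-L)}\}^{-1/\gamma},\qquad
1/T'(L)=(1+s_1)\gamma/\tg .
\]
By Lemma~\ref{lpilot}, $1-\tg/\gamma$, $s_1$ and $s_0-1$ are $O(\eta)$. Expand the
two nonconstant factors to order $K$. This shows that on $[L-R+1,L]$ the function
$S$ is within $C\eps$ of an element of $\mathcal V_{\tg}$ whose polynomial
component has value $s_0$ and derivative $s_0(1-\tg/\gamma)$ at $L$. By
Lemma~\ref{interp} and compactness of $I$, the coefficients in the basis
$(t-L)^ie^{-k\tg(t-L)}$ are uniformly bounded linear functions of the
interpolated values. So (\ref{mean}) gives
\[
E\{\pi(L)-\pi'(L)|X\}=s_0\tg/\gamma+O(\eps),\qquad
E\{\tg\pi(L)|X\}=s_0\tg+O(\eps).
\]
Take $D=fs_0\tg/\gamma$. Finally,
$|\pi(L)|+|\pi'(L)|\le Ce^J\one\{Y>\tilde Q(t_0+J)\}$ and
$e^J/n\le C\eps^{2+d/m}$, which give the remaining claims.
\end{proof}

\begin{lemma}\label{lls}
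Let $U$ be a union of cells with volume $|U|$. Let $\mathcal G$ be a finite family
of functions with $\|u\|_{(m)}\le C$, such that
$\log(n\#\mathcal G)\le\Lambda|U|\eps^{-d/m}$ and
$\sup_U|u^*-\gamma|\le\Lambda\eps$ for some $u^*\in\mathcal G$. With probability
at least $1-n^{-2}$, every minimizer $\hat u$ over $\mathcal G$ of
$\hat D(u^2\one_U)-2\hat N(u\one_U)$ satisfies
$\int_U(\hat u-\gamma)^2\le\Lambda\eps^2|U|$.
\end{lemma}

\begin{proof}
Put $w=(u-u^*)\one_U$ and $\varrho=\eps|U|^{1/2}$. The criterion at $u$ minus the
criterion at $u^*$ equals $\hat D(w(u+u^*))-2\hat N(w)$. By Lemma~\ref{lstat},
its mean is at least $c\|w\|_2^2-\Lambda\varrho\|w\|_2$. Taylor's theorem and the
equivalence of norms on polynomials give
$\sup_\Delta w^2\le C(h^{-p}\int_\Delta w^2+h^{2m})$. Since $h^m\le\eps$ by (C3),
$[w]\le C(\|w\|_2+\varrho)$. Apply Bernstein's inequality with exponent
$z=\log(4n^2\#\mathcal G)$, and note that $z\eps^{2+d/m}\le\Lambda\varrho^2$. With
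probability at least $1-n^{-2}$, the deviation from the mean is at most
$\Lambda\varrho(\|w\|_2+\varrho)$ for all $u\in\mathcal G$. At a minimizer the
difference is nonpositive, so $\|w\|_2\le\Lambda\varrho$.
\end{proof}

The remaining lemmas serve the lower bounds. Write $\ell=\log n$. Let
$n^{-1}\le a\le n^{-c}$, and define $t_1\le C\ell$ and $h_1$ by
\[
e^{-\beta t_1}=a\ell,\qquad h_1=(a\ell^{s+4})^{1/s}.
\]
Let $\gamma_0$ be a fixed affine function. Take $X$ uniform on $\X$ and an
independent standard exponential variable $\mathsf E$. Given functions $\gamma$
and $\lambda>0$, evaluated at $X$, set
\begin{equation}\label{constr}
Y=\begin{cases}
q_{\gamma_0}(\mathsf E),&\mathsf E\le t_1,\\
q_{\gamma_0}(t_1)+e^{\gamma_0t_1}q_\gamma(\mathsf E-t_1)/\lambda,&\mathsf E>t_1.
\end{cases}
\end{equation}

\begin{lemma}\label{ladm}
Let $\gamma$ be an EVI function allowed by $\mathcal T$. Suppose that
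$\gamma-\gamma_0$ and $\lambda-1$ are smooth, with derivatives of order $k$
bounded by $Cah_1^{-k}$ for $0\le k\le\lceil s\rceil$. Suppose also that either
(a) $|\gamma_0|\le\ell^{-3}$ on their supports, or (b) $\gamma_0$ is a nonzero
constant and $\lambda=\gamma_0/\gamma$. Then the law (\ref{constr}) belongs to
$\mathcal P$.
\end{lemma}

\begin{proof}
Take $\sigma=e^{(\gamma_0-\gamma)t_1}/\lambda$ and
$\mu=q_{\gamma_0}(t_1)-\sigma q_\gamma(t_1)$. In case (b) this means
$\mu=(e^{(\gamma_0-\gamma)t_1}-1)/\gamma_0$. In both cases the derivatives of
order $k\le\lceil s\rceil$ of $\mu$ and $\sigma-1$ are
$O(\ell^{k+2}ah_1^{-k})$. Hence
$\|\mu\|_{(s)}+\|\sigma-1\|_{(s)}\le C\ell^{s+3}ah_1^{-s}=o(1)$.

We have $Q(t)=q_{\gamma_0}(t_1)+e^{\gamma_0t_1}q_\gamma(t-t_1)/\lambda$, so
$\bar F(Q(t))=e^{-t}$ for $t\ge t_1$. For $0\le t<t_1$, write
$Q(t)=q_{\gamma_0}(T)$, so that $\bar F(Q(t))=e^{-\max\{T,0\}}$. In case (a),
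$T=t$ off the supports, and on them
\[
|Q(t)-q_{\gamma_0}(t)|
\le\int_t^{t_1}e^{\gamma_0r}\bigl|e^{(\gamma-\gamma_0)(r-t_1)}/\lambda-1\bigr|dr
\le Ca(1+t_1-t)^2 .
\]
In case (b), $T-t=(\gamma/\gamma_0-1)(t-t_1)$. In both cases
$|T-t|\le Ca(1+t_1-t)^2\le Cae^{\beta(t_1-t)}=Ce^{-\beta t}/\ell$, which gives
(\ref{hall}).
\end{proof}

The next lemma shows that a change of the EVI can be offset, in any fixed number
of moments, by a change in the law of a small random scale.

\begin{lemma}\label{lmom}
Fix an integer $r\ge2$, and let $W$ have the same first $r^2$ moments as a
standard normal variable. There are polynomials $P_1,\dots,P_r$ in three
variables, and a smooth map $\Phi=(\Phi_0,\dots,\Phi_{r-1})$ near the origin of
$\R^r$ with $\Phi(0)=0$, with the following property. Let $a>0$, $\gamma_0=av$,
$\gamma=av+a^2u$ with $|\gamma|<1/r$, and
\[
y_k=\frac{uP_k(a,u,v)}{\prod_{0\le i<r}(1+i\gamma)},\qquad k=1,\dots,r.
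\]
If $y$ is small enough, then $\lambda=1+a\{W+\sum_{l<r}\Phi_l(y)W^l\}$ satisfies
\begin{equation}\label{match}
E\lambda^j\prod_{0\le i<j}(1+i\gamma)=E(1+aW)^j\prod_{0\le i<j}(1+i\gamma_0),
\qquad j=1,\dots,r.
\end{equation}
\end{lemma}

\begin{proof}
Put $\rho(j)=\prod_{0\le i<j}(1+i\gamma_0)/(1+i\gamma)$. Equations (\ref{match})
say that, for $k\le r$, the $k$th moment of $(\lambda-1)/a$ is
\[
m_k=a^{-k}\sum_{j=0}^k(-1)^{k-j}\binom kj\rho(j)E(1+aW)^j .
\]
Call a power series in $a$ \emph{graded} if, for every $l$, its coefficient of
$a^l$ is a polynomial in $j$ of degree at most $l$. The series
$E(1+aW)^j=\sum_l\binom jla^lEW^l$ is graded (only $l\le r$ matters). So is
\[
\log\rho(j)=\sum_{l\ge1}\frac{(-1)^{l-1}}{l}\{(av)^l-(av+a^2u)^l\}
\sum_{0\le i<j}i^l,
\]
because the braces are divisible by $a^{l+1}$ and the last sum has degree $l+1$
in $j$. Products and exponentials of graded series are graded. The $k$th
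difference in $j$ annihilates polynomials of degree less than $k$, so the sum
defining $m_k$ is divisible by $a^k$. It follows that
$m_k\prod_{i<r}(1+i\gamma)$ is a polynomial in $(a,u,v)$. At $u=0$ we have
$\rho=1$ and $m_k=EW^k$. Hence $m_k=EW^k+y_k$ for a suitable polynomial $P_k$.

The map $(x_0,\dots,x_{r-1})\mapsto\bigl(E(W+\sum_lx_lW^l)^k-EW^k\bigr)_{k\le r}$
has Jacobian $(kEW^{k-1+l})_{k,l}$ at the origin. Up to row factors this is a
positive definite Hankel matrix. Let $\Phi$ be the local inverse.
\end{proof}

\subsection*{Appendix C: Proof of Theorems}

\begin{proof}[Proof of Theorem \ref{upper}]
The entropy bound for H\"older balls (van der Vaart and Wellner 1996, Theorem
2.7.1) and a grid for $\theta$ give
$\log\#\mathcal G\le C(\eps^{-d/m}+\log n)$. Lemmas \ref{lpilot} and \ref{lls}
with $U=\X$ show that $\int(\hat\gamma-\gamma)^2\le\Lambda\eps^2$ with
probability at least $1-3n^{-2}$. The loss is bounded and $n^{-2}\le\eps^2$.
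\end{proof}

\begin{proof}[Proof of Theorem \ref{lower} and of the lower bound in Theorem
\ref{cross}]
\emph{The hypotheses.} Let $\chi_0:\R^d\to[0,1]$ be smooth, supported in
$(-1/2,1/2)^d$, with $\chi_0(0)=1$. For $\omega\in\{0,1\}^{\mathcal K}$ put
\[
\gamma_\omega(x)=\gamma_0(x)\pm\delta\sum_{k\in\mathcal K}\omega_k
\chi_0\bigl((x_1,\dots,x_d)/b-k\bigr).
\]
The numbers $\delta$ and $b$ will be polynomially small in $n$, with
$\delta=o(b^m)$, so that these functions are admissible. We call the support of
the $k$th summand the $k$th slab. Its volume is at most $b^d$.

For Theorem~\ref{lower}, $\mathcal K$ consists of the $k\in\mathbb Z^d$ with
$b(k+[-1/2,1/2]^d)\subset[-1/2,1/2]^d$. If $d=0$ there is one summand, with
$\chi_0=1$. If $0\in I$, take $\gamma_0=0$ and choose the sign so that
$\pm\delta\in I$. If $0\notin I$, let $\gamma_0$ be the midpoint of $I$. Put
$\X_1=\X$ and $\chi_1=1$.

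For Theorem~\ref{cross}, take $\gamma_0=2c_*x_1$ and $\mathcal K=\{0\}$. Since
$\delta/b\to0$, both links have slope in $[c_*,3c_*]$, and their zeros differ by
at least $\delta/(3c_*)$. Put $\X_1=\{x\in\X:|x_1|\le b\}$. Let $\chi_1$ be a
fixed smooth function of $x_1/b$, equal to one on the slab and supported in
$\X_1$.

For each $\omega$ we choose a possibly random $\lambda_\omega$ such that
(\ref{constr}) always belongs to $\mathcal P$. Let $\bar P_\omega$ be the law of
the sample, averaged over $\lambda_\omega$, and let
$H^2(P,P')=\int(\sqrt{dP}-\sqrt{dP'})^2$. It suffices to show that
\begin{equation}\label{goal}
H^2(\bar P_\omega,\bar P_{\omega'})\to0
\quad\text{uniformly over $\omega,\omega'$ that differ in one coordinate $k$}.
\end{equation}
Assouad's lemma, or the two-point bound when $\#\mathcal K=1$ (Tsybakov 2009,
Chapter 2), then bounds the Bayes risk, and hence the minimax risk, from below by
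$c\delta^2$.

The variable $q_\gamma(\mathsf E)/\lambda$ has density
$p_{\gamma,\lambda}(z)=\lambda(1+\gamma\lambda z)_+^{-1/\gamma-1}$, $z\ge0$.
Suppose that $|\gamma|$, $|\gamma_0|$ and $|\lambda-1|$ are at most $n^{-c}$. Then
the mass beyond $\ell^2$ is $O(e^{-\ell^2})$, and Taylor's theorem gives, for
$0\le z\le\ell^2$,
\begin{equation}\label{lr}
\frac{p_{\gamma,\lambda}(z)}{p_{\gamma_0,1}(z)}
=1+(\lambda-1)\frac{1-z}{1+\gamma_0z}
+O\bigl(\Lambda\{(\lambda-1)^2+|\gamma-\gamma_0|\}\bigr).
\end{equation}

\emph{The bound $n^{-1/A}$.} This is the argument of Hall and Welsh (1984),
localized to a slab. Take $a=\delta=n^{-1/A}\ell^{-C_1}$ and
$b=(\delta\ell)^{1/m}$, so that $b\ge h_1$. Let $\lambda_\omega=1$ if $0\in I$,
and $\lambda_\omega=\gamma_0/\gamma_\omega$ otherwise. Lemma~\ref{ladm} applies.
An observation is affected by $\omega_k$ only if it lies in the $k$th slab and
$\mathsf E>t_1$. Given this, the squared Hellinger distance is at most
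$\Lambda\delta^2$. For $0\in I$ this follows from (\ref{lr}). For $0\notin I$ it
holds because $q_{\gamma_0}^{-1}(Y)-t_1$ is exponential with mean
$\gamma_\omega/\gamma_0$. Thus
$H^2\le\Lambda ne^{-t_1}b^d\delta^2\le\Lambda n\delta^A$, and (\ref{goal}) holds
if $C_1$ is large.

\emph{The bound $n^{-4s/(2sA+p)}$.} We may now assume that $0\in I$ and $p>2sA$.
Take
\[
a=n^{-2s/(2sA+p)}\ell^{-C_2},\qquad b=\max\{h_1,a^{2/m}\},\qquad
\delta=a^2\ell^{-C_3}.
\]
The powers of $\ell$ in the quantities $\Lambda$ below do not depend on $C_2$ or
$C_3$. By (C3), $b\le\Lambda a^{2/m}$. In Theorem~\ref{cross} we have $m\le2$, so
$b\le\Lambda a$ there. In both theorems, therefore, $|\gamma_0|\le\Lambda a$ on
$\X_1$.

Fix $r\ge2$ with $a^{r/3}\le n^{-2}$. Let $V_j$, $j\in\mathbb Z^p$, be
independent copies of a finitely supported variable whose first $r^2$ moments are
standard normal. Gauss--Hermite quadrature provides one. Choose a smooth $\chi$
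supported in $(-1,1)^p$ with $\sum_j\chi^2(\cdot-j)=1$, and put
\[
W(x)=\sum_jV_j\,\chi(x/h_1-j).
\]
For every $x$, the first $r^2$ moments of $W(x)$ are standard normal. The
derivatives of $W$ of order $l\ge0$ are $O(h_1^{-l})$.

Apply Lemma~\ref{lmom} at each $x\in\X_1$ with $v=\gamma_0/a$ and
$u=(\gamma_\omega-\gamma_0)/a^2$. The resulting function $y(x)$ vanishes off the
slabs, and its derivatives of order $l\le\lceil s\rceil$ are at most
$\Lambda\ell^{-C_3}b^{-l}$. Fix $C_3$ so large that this is $o(b^{-l})$. Define
\[
\lambda_\omega(x)=1+a\chi_1(x)\Bigl\{W(x)+\sum_{l<r}\Phi_l(y(x))W(x)^l\Bigr\}.
\]
Since $b\ge h_1$, Lemma~\ref{ladm}(a) applies to every realization. Also
$|\lambda_\omega-1|\le Ca$, and $E\lambda_\omega(x)=1$ by (\ref{match}) with
$j=1$. On the slabs, (\ref{match}) holds for $\lambda_\omega(x)$. Off the $k$th
slab, $(\gamma_\omega,\lambda_\omega)=(\gamma_{\omega'},\lambda_{\omega'})$.

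Call an observation \emph{active} if $X_i\in\X_1$ and $\mathsf E_i>t_1$, that is,
$Y_i>q_{\gamma_0}(t_1)$. Condition on all covariates, on the set of active
observations and on the inactive responses. These are independent of $W$, and
their law does not depend on $\omega$. What remains are the normalized excesses
$q_{\gamma_\omega}(\mathsf E_i-t_1)/\lambda_\omega$ of the active observations.
Join two active observations if their covariates are within $2h_1$ in the maximum
norm. Different connected components involve disjoint sets of the $V_j$, and so
are independent. Hence $H^2(\bar P_\omega,\bar P_{\omega'})$ is at most the
expected sum of the squared Hellinger distances of the components that meet the
$k$th slab.

Consider first a component with one point. Its excess has density
$p_\omega(z)=Ep_{\gamma_\omega,\lambda_\omega}(z)$, with Taylor series
\[
p_\omega(z)=\sum_{j\ge0}\frac{(-z)^j}{j!}\,E\lambda_\omega^{j+1}
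\prod_{0\le i\le j}(1+i\gamma_\omega).
\]
By (\ref{match}), $p_\omega-p_{\omega'}$ has a zero of order at least $r$ at the
origin. On the complex disc $|z|\le a^{-1/3}$, the function
$e^zp_{\gamma_\omega,\lambda_\omega}(z)$ extends analytically and equals
$\exp\{O(\Lambda a(1+|z|^2))\}=1+o(1)$. The Schwarz lemma gives
$|p_\omega-p_{\omega'}|(z)\le Ce^{-z}(a^{1/3}z)^r$ for $0\le z\le\ell^2$. The
$L_1$ distance, and so the squared Hellinger distance, is at most
$Ca^{r/3}+Ce^{-\ell^2}\le Cn^{-2}$. These components contribute at most $C/n$ in
total.

Next consider a component with $j\ge2$ points, and compare its law with the
product of the densities $p_{\gamma_0,1}$. On $[0,\ell^2]^j$ the density ratio is
$E\prod_{i\le j}(1+R_i)$, the expectation being over $W$. By (\ref{lr}) and
$E\lambda_\omega=1$, we have $|R_i|\le\Lambda a$ and $|ER_i|\le\Lambda a^2$.
Expanding the product shows that the ratio is within $2^j\Lambda a^2$ of one. The
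same holds for $\omega'$, so the component contributes at most $4^j\Lambda a^4$.

Put $n_1=ne^{-t_1}\le\Lambda na^{1/\beta}$. A connected set of $j$ points
contains one of $j^{j-2}$ spanning trees. The expected number of components of
size $j$ that meet the slab is thus at most
\[
\binom nj j^{j-1}e^{-jt_1}b^d(4h_1)^{p(j-1)}\le Cn_1b^d(Cn_1h_1^p)^{j-1}.
\]
Since $p>2sA$, we have $na^{p/s}\le1$, and so $n_1h_1^p\to0$. Summing over $j$,
\[
H^2(\bar P_\omega,\bar P_{\omega'})\le C/n+\Lambda n_1^2b^dh_1^pa^4
\le C/n+\Lambda n^2a^{2A+p/s}.
\]
This tends to zero if $C_2$ is large. Hence (\ref{goal}) holds with
$\delta=n^{-4s/(2sA+p)}\ell^{-2C_2-C_3}$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{test}]
Take $m=2s$. Condition (C4) holds. The test that rejects when
$\hat\gamma>\delta_n/2$ gives the first claim, by Theorem~\ref{upper} and
Markov's inequality. The second claim is (\ref{goal}) with $d=0$.
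\end{proof}

\begin{proof}[Proof of the upper bound in Theorem \ref{cross}]
Split the sample into two equal parts. By the proof of Theorem~\ref{upper}, the
first part gives $\hat\gamma$ with $\|\hat\gamma-\gamma\|_2\le\Lambda\eps$,
except with probability $O(n^{-2})$. For a smooth probability density $\chi$
supported in the interior of $\X$,
\[
-\int\gamma\,\nabla\chi=\theta\int g'(\theta^\top x)\chi(x)\,dx,
\]
and the last integral is at least $c_*$. Normalizing $-\int\hat\gamma\,\nabla\chi$
to unit length therefore gives $\hat\theta$ with
$\|\hat\theta-\theta\|\le\Lambda\eps$. We condition on such a $\hat\theta$.

Compute $\hat N$ and $\hat D$ from the second part, and put $b=\eps^{1/m}$. For
$z\in b\mathbb Z\cap[-1/3,1/3]$, let $U$ be the union of the cells that meet
$\{|\hat\theta^\top x-z|\le b\}$. By (C3), $h\le Cb$. Since $\X$ contains the
centred ball of radius $1/2$, the density of $\hat\theta^\top x$ under Lebesgue
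measure lies between two positive constants on $[-2/5,2/5]$. Hence
$|U|\asymp b$. On $U$, the function $\gamma$ is within $\Lambda\eps$ of
$g(z)+g'(z)(\hat\theta^\top x-z)$. Apply Lemma~\ref{lls} to the functions
$u_0+u_1(\hat\theta^\top x-z)$ with $(u_0,u_1)\in\eps\mathbb Z^2\cap[-M,M]^2$. By
the equivalence of norms on affine functions, the fitted line is within
$\Lambda\eps$ of $g$ uniformly on $[z-b,z+b]$.

There are at most $n$ values of $z$. Joining the lines gives $\hat g$ with
$\sup_{|z|\le1/4}|\hat g-g|\le\Lambda\eps$, except with probability $O(1/n)$. Let
$\hat z_0$ minimize $|\hat g|$ over $[-1/4,1/4]$ up to $\eps$. Then
$c_*|\hat z_0-z_0|\le|g(\hat z_0)|\le\Lambda\eps$. The loss is bounded and
$1/n\le\eps^2$, which completes the proof.
\end{proof}

\end{document}
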